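# One Divergence & One Correlation: Short Convergence Proofs for Risk-Sensitive Preference Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central theorem of Horwitz, Gonzales, Mazumdar and Ratliff states that a risk-sensitive preference game is strongly monotone when risk is moderate, and that extragradient self-play then converges linearly. A companion theorem shows that a fast bias tracker reduces the error caused by estimating risk from samples. We give short, self-contained proofs of both. The first follows one KL divergence along the iterates and uses no two-player machinery. The second replaces the mean-square analysis of the tracker by a linear recursion for one scalar correlation. Both proofs give more than was claimed: four times as much risk distortion is allowed, and the asymptotic error is quadratic in the residual bias. A fast offline rate also follows in a few lines.

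## 1 Introduction

A language model can win most comparisons and still lose badly on the few that matter. Nash learning from human feedback (Munos et al., 2024) scores a response by its average win rate, which conceals such losses. Horwitz et al. (2026), henceforth HGMR, replace the average by a risk measure. The payoff becomes nonlinear in the opponent's policy, and its sample estimate becomes biased.

Their main result is that self-play survives this change. If the risk-distortion eigenvalue $\lambda$ is at most half the regularization strength $\beta$, the game is $(\beta-2\lambda)$-strongly monotone and extragradient converges at the corresponding rate (HGMR, Theorem 2). With sampled payoffs, a two-timescale version converges up to the residual bias of a bias estimator (HGMR, Theorem 3). The arguments run through three long appendices. We show that each theorem needs about a page.

### 1.1 Contributions

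- **One divergence gives linear convergence.** HGMR construct a two-player pseudogradient, symmetrize its block Jacobian, and restrict it to the diagonal. Their written proof of the rate then assumes Euclidean strong monotonicity, which the condition on $\lambda$ does not imply (Example 1). We work with one policy and one KL divergence. The extrapolation error is controlled by a single use of convexity (Theorem 1).

- **One correlation gives bias removal.** HGMR bound the tracker's mean-square error. This requires handling correlated drift and noise, an imported unrolling lemma, and three lemmas on weighted averages. The policy, however, feels the tracker only through an inner product that is *affine* in the tracker. We follow the expectation of this inner product, in which the tracker's fresh noise cancels (Theorem 2).

- **The offline rate is a corollary.** Monotonicity of the population game and Hoeffding's inequality suffice. Bias expansions, Bernstein bounds and monotonicity of the empirical game are not needed (Theorem 3).

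Beyond calculus and elementary probability, we use Brouwer's fixed-point theorem and the inequalities of Pinsker and Hoeffding. No result of HGMR is assumed. Complete proofs are in Appendices A–C.

### 1.2 Related Work

**Learning in regularized games.** Gao and Pavel (2017, 2021) use the Bregman divergence of log-sum-exp as a Lyapunov function for the continuous-time dynamics, including in hypomonotone games. Our potential is theirs. Cen et al. (2021) and Zhou et al. (2025) prove linear KL convergence for bilinear games, with a second step that evaluates the regularizer at the old iterate. Cohen et al. (2021) give a short three-point analysis of strongly monotone mirror prox, also with a modified second step. We use the same three-point identity, but treat nonlinear payoffs and the unmodified method of Korpelevich (1976).

**Two-timescale approximation.** Our one-step bound for the policy is the standard extragradient estimate, as in Juditsky et al. (2011) and HGMR. Cross moments of fast and slow errors appear in Kaledin et al. (2020), Kwon et al. (2024) and Han et al. (2024), where matrix cross terms are analyzed together with mean-square errors. Our observation is that here a scalar cross term can replace the fast mean-square error altogether. The supplementary estimate in Appendix B.2 uses an averaged noise sequence, as in Chandak (2025).

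**Offline learning.** Zhang et al. (2026) derive fast rates in KL-regularized zero-sum games from stability of the equilibrium. Appendix C adapts their stability argument.

## 2 Risk-Sensitive Preference Game Preliminaries

### 2.1 The self-play operator

Let $\mathcal Y$ be a finite set of at least two responses. Let $P\in[0,1]^{\mathcal Y\times\mathcal Y}$ satisfy $P+P^\top=\mathbf 1\mathbf 1^\top$, and let the risk measure satisfy $\mathcal R(X+c)=\mathcal R(X)+c$. For $\beta>0$ and $\pi_\theta=\operatorname{softmax}(\theta)$, define
$$Q(\pi)_y=\mathcal R[P_{yY}\mid Y\sim\pi],\qquad F(\theta)=\beta(\theta-\theta_{\rm ref})-Q(\pi_\theta).$$
These are $\mathcal P_{\mathcal R}$ and $F_{\mathcal R}$ in HGMR. A *self-play equilibrium* is a policy $\pi^\star=\pi_{\theta^\star}$ with $F(\theta^\star)=0$.

Unmarked norms are Euclidean. As in HGMR's convergence analysis, $Q$ is $L$-Lipschitz on the simplex for some $L>0$. The *risk-distortion eigenvalue* is
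$$\lambda=\sup_\pi\ \sup\{v^\top\nabla Q(\pi)v:\ v\perp\mathbf 1,\ \|v\|=1\}.$$
Integration along a segment gives the only property of $\lambda$ that we need:
$$\langle Q(p)-Q(q),p-q\rangle\le\lambda\|p-q\|^2.\tag{1}$$
If $Q$ has kinks, as for CVaR, take the supremum over points of differentiability. Then (1) holds for almost all pairs, and for all pairs by continuity.

Throughout, we write
$$\mu=\beta-2\lambda,\qquad \kappa=\beta-\lambda/2,\qquad \ell=\beta+L,\qquad S(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p).$$

### 2.2 Monotonicity gives linear convergence

Deterministic extragradient is the iteration
$$w_t=\theta_{t-1}-\eta F(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-\eta F(w_t).\tag{2}$$

**Theorem 1 (Monotonicity and linear convergence).** *Suppose $\lambda<2\beta$.*

*i.* **Monotonicity.** *We have $\lambda\ge0$, hence $\kappa\ge\mu$. For all $\theta,\theta'$,*
$$\langle F(\theta)-F(\theta'),\pi_\theta-\pi_{\theta'}\rangle\ \ge\ \kappa\,S(\pi_\theta,\pi_{\theta'})\ \ge\ \mu\,\mathrm{KL}(\pi_\theta\|\pi_{\theta'}).\tag{3}$$

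*ii.* **Equilibrium.** *There is exactly one self-play equilibrium $\pi^\star$.*

*iii.* **Rate.** *If $0<\eta\le1/(\sqrt6\,\ell)$ and $s=\min\{\eta\kappa,1/4\}$, then*
$$\mathrm{KL}(\pi^\star\|\pi_{\theta_T})\le C(1-s)^T\qquad\text{for all }T\ge0,$$
*where $C$ depends only on $\pi^\star$ and $\theta_0$. A bound of the same form holds for $\min_c\|\theta_T-\theta^\star-c\mathbf 1\|^2$.*

**Comparison to HGMR's Theorem 2.** They assume $\lambda\le\beta/2$, and their step sizes satisfy $\eta\le\min\{1/(4\mu),1/(\sqrt6\,\ell)\}$. In that range $s\ge\eta\mu$, so Theorem 1 gives their modulus $\mu$ and their rate $O((1-\eta\mu)^T)$. It also gives a linear rate at their boundary $\mu=0$. We have not optimized $C$.

As in their theorem, the game is restricted to symmetric play. We neither use nor claim their separate assertion of uniqueness among all pairs of policies for every $\beta$. The two-player version of Theorem 1 is given at the end of Appendix A.

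Inequality (3) pairs logits with policies, which is the sense in which HGMR derive strong monotonicity. Their stochastic method also multiplies $F$ by a pair-sampling preconditioner $\Sigma=\mathbb E[(e_y-e_{y'})(e_y-e_{y'})^\top]$. Uniform sampling gives (2), up to rescaling $\eta$ and shifting logits by constants. The condition on $\lambda$ alone supports neither a Euclidean pairing nor an arbitrary $\Sigma$.

**Example 1 (The geometry matters).** Take $\mathcal R=\mathbb E$ and rock–paper–scissors, $P_{12}=P_{23}=P_{31}=1$, so that $\lambda=0$. Choose $\theta_{\rm ref}$ so that $\pi^\star=(\frac12,\frac14,\frac14)$. For $v=(1,-1,0)$, the softmax Jacobian at $\theta^\star$ sends $v$ to $(6,-5,-1)/16$, and $v^\top P=(1,1,-2)/2$. Thus
$$v^\top\nabla F(\theta^\star)v=2\beta-3/32,$$
and Euclidean monotonicity fails for $\beta<3/64$.

For such $\beta$, let pair sampling concentrate on $(1,2)$, so that $\Sigma$ is close to $vv^\top$. The simple negative eigenvalue of $vv^\top\nabla F(\theta^\star)$ persists as an eigenvalue $z<0$ of $\Sigma\nabla F(\theta^\star)$. Preconditioned extragradient then has the unstable multiplier $1-\eta z+\eta^2z^2>1$.

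## 3 Learning from Samples

### 3.1 Two-Timescale Bias Tracking

Here we take logits and oracle outputs modulo constants, identifying them with vectors in $\mathbf 1^\perp$. Let $\mathcal K$ be a compact convex set of diameter at most $2\Omega$ containing $\theta^\star$ and $\theta_0$, and let $\Pi$ be the projection onto it. We use the hypotheses of HGMR's Theorem 3, as formalized in their Appendix I. Euclidean strong monotonicity is among them.

**Assumption 1.** On $\mathcal K$, the map $F$ is $\tilde\ell$-Lipschitz, and for some $\tilde\mu>0$,
$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\tilde\mu\|\theta-\theta'\|^2.$$
A fresh batch at $\theta$ returns a possibly dependent pair $(\widehat F,\widehat b)$. Conditionally on the past,
$$\mathbb E\widehat F=F(\theta)+b(\theta),\quad \operatorname{Var}\widehat F\le V,\qquad \|\mathbb E\widehat b-b(\theta)\|\le R,\quad \operatorname{Var}\widehat b\le V^b,$$
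where $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The bias $b$ is $L_b$-Lipschitz and satisfies $\|b\|\le B$.

**Algorithm (TT-EG).** Set $\xi_0=0$, and fix deterministic steps $\eta_t>0$ and $\gamma_t\in(0,1]$. In round $t$, draw $\widehat F'_t$ at $\theta_{t-1}$ and then $(\widehat F_t,\widehat b_t)$ at $w_t$, where
$$\begin{aligned}
w_t&=\Pi(\theta_{t-1}-\eta_tg'_t),&g'_t&=\widehat F'_t-\xi_{t-1},\\
\theta_t&=\Pi(\theta_{t-1}-\eta_tg_t),&g_t&=\widehat F_t-\xi_{t-1},\\
\xi_t&=(1-\gamma_t)\xi_{t-1}+\gamma_t\widehat b_t.
\end{aligned}$$

Omitting the preconditioner loses no generality here. HGMR step along $\Sigma g$ and project in the $\Sigma^+$-norm, where $\Sigma$ has spectrum in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ on $\mathbf 1^\perp$. Multiply logits by $\Sigma^{-1/2}$, and multiply $F$, the oracle outputs and $\xi$ by $\Sigma^{1/2}$. Their algorithm and norm become ours. The monotonicity modulus gains a factor $\sigma_{\min}$, the bounds $B,R$ gain $\sqrt{\sigma_{\max}}$, and the variances and Lipschitz constants gain $\sigma_{\max}$. The same factors appear in their bounds.

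Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, let $G$ bound all $\|g_t\|_{L^2}$ and $\|g'_t\|_{L^2}$, and put
$$M=2B+R+\sqrt{V^b},\qquad \Gamma=G(M+2\Omega L_b).$$
The proof shows that $G=2\Omega\tilde\ell+M+\sqrt V$ always works.

**Theorem 2 (Two-timescale debiasing).** *Under Assumption 1, let $u_t=\mathbb E\|\theta_t-\theta^\star\|^2$.*

*i.* **Constant steps.** *If $\eta\le\min\{1/(4\tilde\mu),1/(\sqrt6\,\tilde\ell)\}$ and $2\eta\tilde\mu\le\gamma\le1$, then*
$$u_T\le(1-\eta\tilde\mu)^T\Big(u_0+\frac{4\Omega B}{\tilde\mu}\Big)+\frac{4\Omega R+8\Gamma\eta/\gamma+6\eta(B^2+V)}{\tilde\mu}.\tag{4}$$

*ii.* **Decaying steps.** *If $\eta_t/\gamma_t\to0$ and $\sum_t\eta_t=\infty$, then*
$$\limsup_{T\to\infty}u_T\le\min\Big\{\frac{4\Omega R}{\tilde\mu},\ \frac{4R^2}{\tilde\mu^2}\Big\}.$$

**Comparison to HGMR's Theorem 3.** Part (i) implies their floor $O(\eta/\gamma+R+\sqrt{\gamma V^b}+\eta V)$, and shows that the term $\sqrt{\gamma V^b}$ can be dropped. Part (ii) implies their asymptotic bound $O(R)$. It does so without two conditions that their proof adds, namely $\gamma_t\to0$ and almost surely bounded gradients.

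For batch size $m$, HGMR use the delta-method orders $B,V,L_b=O(m^{-1})$, $R=O(m^{-2})$ and $V^b=O(m^{-3})$. With these orders $\Gamma=O(m^{-1})$. The tuning $\eta=O(\gamma/m)$ therefore gives a floor $O(m^{-2})$ in place of $O(m^{-3/2})$, and decaying steps give $O(m^{-4})$ in place of $O(m^{-2})$. The asymptotic floor is zero when $R=0$.

Appendix B.2 recovers their tracking bound, their explicit constants, and their results for mirror descent and untracked extragradient.

### 3.2 Offline Sample Complexity

Observe $n$ i.i.d. ordered pairs $(y,y')$, each possible pair having probability at least $p_0>0$, with independent $\mathrm{Bernoulli}(P_{yy'})$ labels. Let $\widehat P$ be the matrix of empirical win rates, with $1/2$ in unobserved entries.

**Theorem 3 (Offline rate).** *Suppose $\lambda<2\beta$ and $\mathcal R$ is nondecreasing. With probability at least $1-\delta$, every self-play equilibrium $\widehat\pi$ for $\widehat P$ satisfies*
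$$\mathrm{KL}(\pi^\star\|\widehat\pi)\le\frac{2\log(2|\mathcal Y|^2/\delta)}{\kappa^2p_0\,n}.$$

This gives the rate of HGMR's Theorem 7 for the win-rate estimator, without a density-ratio factor. Entropic risk, CVaR and their coherent risks are all nondecreasing.

## 4 Conclusion

Both convergence proofs become short once they follow the quantity that the update controls. For exact self-play this is the KL divergence from equilibrium. For bias tracking it is the correlation between the tracker's error and the policy's error. In particular, the policy can converge even when the tracker keeps fluctuating.

## A Monotonicity and Deterministic Convergence

### A.1 Preliminaries

For policies $p,q$, the entries of $p-q$ sum to zero, so $\|p-q\|_\infty\le\frac12\|p-q\|_1$. Together with Pinsker's inequality this gives
$$\|p-q\|^2\le\tfrac12\|p-q\|_1^2\le\mathrm{KL}(p\|q).\tag{5}$$
With $A(\theta)=\log\sum_ye^{\theta_y}$, write
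$$d(w,\theta):=\mathrm{KL}(\pi_w\|\pi_\theta)=A(\theta)-A(w)-\langle\pi_w,\theta-w\rangle.\tag{6}$$
The Hessian of $A$ is $\operatorname{diag}(\pi)-\pi\pi^\top$, which lies between $0$ and $I$. Hence $d(w,\cdot)$ is convex and $d(w,w+v)\le\frac12\|v\|^2$.

Near an interior point, KL is almost a squared norm, so it obeys an approximate triangle inequality.

**Lemma 1.** *For positive probability vectors $r,p,q$ and $\varepsilon=(\min_yr_y/200)^2$,*
$$\min\{\mathrm{KL}(r\|q),\varepsilon\}\le S(r,p)+\tfrac73\mathrm{KL}(p\|q).$$

*Proof.* We may assume that the right side is below $\varepsilon$. By (5), $p$ and $q$ are then within one percent of $r$ in every coordinate. Taylor's formula for $x\log x$ gives $\mathrm{KL}(a\|b)=\sum_y(a_y-b_y)^2/(2z_y)$, with $z_y$ between $a_y$ and $b_y$. Put $|v|^2=\sum_yv_y^2/(2r_y)$. For $a,b\in\{r,p,q\}$ it follows that
$$0.99\,\mathrm{KL}(a\|b)\le|a-b|^2\le1.01\,\mathrm{KL}(a\|b).$$
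Since $\frac59+\frac49=1$, Cauchy–Schwarz gives $|r-q|^2\le\frac95|r-p|^2+\frac94|p-q|^2$. Therefore
$$\mathrm{KL}(r\|q)\le\tfrac{101}{99}\big(\tfrac9{10}S(r,p)+\tfrac94\mathrm{KL}(p\|q)\big)\le S(r,p)+\tfrac73\mathrm{KL}(p\|q).\qquad\square$$

### A.2 Proof of Theorem 1

**Step 1: monotonicity and equilibrium.** Translation invariance gives $Q(e_a)_y=P_{ya}+\mathcal R(0)$. At two distinct vertices $e_a,e_b$, the left side of (1) is thus $P_{aa}-P_{ab}-P_{ba}+P_{bb}=0$. Hence $\lambda\ge0$.

By (6), $\langle\theta-\theta',\pi_\theta-\pi_{\theta'}\rangle=S(\pi_\theta,\pi_{\theta'})$. By (1) and (5), $\langle Q(p)-Q(q),p-q\rangle\le\frac\lambda2S(p,q)$. Together these prove (3).

The continuous map $\pi\mapsto\operatorname{softmax}(\theta_{\rm ref}+Q(\pi)/\beta)$ of the simplex has a fixed point $\pi^\star$ by Brouwer's theorem. Then $\theta^\star=\theta_{\rm ref}+Q(\pi^\star)/\beta$ is a zero of $F$. Since $\kappa>0$, (3) gives uniqueness.

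**Step 2: descent.** Put $D_t=d(\theta^\star,\theta_t)$, and abbreviate $\theta=\theta_{t-1}$ and $w=w_t$. Expanding (6) and using $\theta_t-\theta=-\eta F(w)$ gives
$$D_t-D_{t-1}=-\eta\langle F(w),\pi_w-\pi^\star\rangle+d(w,\theta_t)-d(w,\theta).\tag{7}$$
The new iterate is a convex combination. Indeed, with $v=(Q(\pi_w)-Q(\pi_\theta))/L$,
$$\theta_t=w+\eta\big(F(\theta)-F(w)\big)=(1-\eta\ell)\,w+\eta\beta\,\theta+\eta L\,(w+v).$$
By (5), $d(w,w+v)\le\frac12\|v\|^2\le\frac12\|\pi_w-\pi_\theta\|^2\le d(w,\theta)$. Convexity of $d(w,\cdot)$ therefore gives $d(w,\theta_t)\le\eta\ell\,d(w,\theta)$. Substituting this and (3) into (7),
$$D_{t-1}-D_t\ \ge\ \eta\kappa\,S(\pi^\star,\pi_w)+(1-\eta\ell)\,d(w,\theta)\ \ge\ s\min\{D_{t-1},\varepsilon\}.\tag{8}$$
The last inequality is Lemma 1 with $(r,p,q)=(\pi^\star,\pi_w,\pi_\theta)$, since $\eta\kappa\ge s$ and $1-\eta\ell\ge\frac7{12}\ge\frac73s$.

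**Step 3: iterate.** By (8), $D_t$ never increases. Each step either multiplies it by at most $1-s$ or lowers it by at least $s\varepsilon$. Since $e^{-2s}\le1-s$ for $s\le\frac14$, in both cases $D_te^{2D_t/\varepsilon}$ shrinks by a factor $1-s$. Thus
$$D_T\le D_0e^{2D_0/\varepsilon}(1-s)^T.$$
Finally, $\{q:\mathrm{KL}(\pi^\star\|q)\le D_0\}$ is a compact subset of the open simplex, so the coordinatewise logarithm is Lipschitz on it. With (5), this transfers the bound to logits modulo constants. $\square$

**Remark (Two players).** The proof also applies on a product of two simplices, with KL summed over the factors and $Q(\pi_1,\pi_2)=(Q^1(\pi_2),Q^2(\pi_1))$. The bound $\|p-q\|^2\le\mathrm{KL}(p\|q)$, identity (6) and Taylor's formula all add over factors. Now $\lambda$ is the joint eigenvalue of HGMR's Appendix F.3. It is nonnegative because the left side of (1) vanishes when only one player moves. If it is below $2\beta$, we obtain linear convergence and uniqueness among all pairs, even when the players use different risk measures.

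## B Two-Timescale Convergence

### B.1 Proof of Theorem 2

Define
$$h(\xi,\theta)=\langle\xi-b(\theta),\theta-\theta^\star\rangle,\qquad c_t=\mathbb E\,h(\xi_t,\theta_t),\qquad a_t=\mathbb E\,h(\xi_{t-1},w_t).$$
Let $\mathbb E_t$ condition on everything before the second batch of round $t$. This fixes $w_t$ and $\xi_{t-1}$.

**Step 1: the policy feels only the correlation.** Suppose $\eta_t\le\min\{1/(4\tilde\mu),1/(\sqrt6\,\tilde\ell)\}$, and write $\theta=\theta_{t-1}$. For $z=\Pi(\theta-v)$ and $x\in\mathcal K$, optimality of the projection reads
$$2\langle v,z-x\rangle\le\|\theta-x\|^2-\|z-x\|^2-\|z-\theta\|^2.$$
Add the cases $(z,x)=(\theta_t,\theta^\star)$ and $(w_t,\theta_t)$. Using $2\eta_t\langle g_t-g'_t,w_t-\theta_t\rangle\le\eta_t^2\|g_t-g'_t\|^2+\|w_t-\theta_t\|^2$, we obtain
$$\|\theta_t-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-2\eta_t\langle g_t,w_t-\theta^\star\rangle+\eta_t^2\|g_t-g'_t\|^2-\|w_t-\theta\|^2.$$
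We have $\mathbb E_tg_t=F(w_t)+b(w_t)-\xi_{t-1}$, and the tracker cancels in $g_t-g'_t$. Hence
$$\begin{aligned}
\mathbb E\langle g_t,w_t-\theta^\star\rangle&\ge\tilde\mu\,\mathbb E\|w_t-\theta^\star\|^2-a_t,\\
\mathbb E\|g_t-g'_t\|^2&\le3\tilde\ell^2\,\mathbb E\|w_t-\theta\|^2+6(B^2+V).
\end{aligned}$$
Now $1-3\eta_t^2\tilde\ell^2\ge\frac12\ge2\eta_t\tilde\mu$, and $2\|w_t-\theta^\star\|^2+2\|w_t-\theta\|^2\ge\|\theta-\theta^\star\|^2$. It follows that
$$u_t\le(1-\eta_t\tilde\mu)u_{t-1}+2\eta_ta_t+6\eta_t^2(B^2+V).\tag{9}$$

**Step 2: the correlation contracts.** Each $\xi_j$ is a deterministic convex combination of $0$ and vectors of $L^2$-norm at most $B+R+\sqrt{V^b}$. So $\|\xi_j-b(z)\|_{L^2}\le M$ for every random $z\in\mathcal K$. Since $\|F\|\le2\Omega\tilde\ell$ on $\mathcal K$, this also justifies the stated choice of $G$.

For any random $z,z'\in\mathcal K$, Cauchy–Schwarz gives
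$$\begin{aligned}
\mathbb E[h(\xi_j,z)-h(\xi_j,z')]&=\mathbb E\langle\xi_j-b(z),z-z'\rangle+\mathbb E\langle b(z')-b(z),z'-\theta^\star\rangle\\
&\le(M+2\Omega L_b)\|z-z'\|_{L^2}.
\end{aligned}$$
Projection is nonexpansive, so $\|w_t-\theta_{t-1}\|_{L^2}\le\eta_tG$ and $\|\theta_t-w_t\|_{L^2}\le2\eta_tG$. Therefore
$$a_t\le c_{t-1}+\Gamma\eta_t,\qquad c_t\le\mathbb E\,h(\xi_t,w_t)+2\Gamma\eta_t.\tag{10}$$
Because $h$ is affine in $\xi$, the noise in $\widehat b_t$ averages out:
$$\mathbb E\,h(\xi_t,w_t)=(1-\gamma_t)a_t+\gamma_t\,\mathbb E\langle\mathbb E_t\widehat b_t-b(w_t),w_t-\theta^\star\rangle.$$
Combining this with (10),
$$c_t\le(1-\gamma_t)c_{t-1}+\gamma_tR\,\mathbb E\|w_t-\theta^\star\|+3\Gamma\eta_t.\tag{11}$$

**Step 3: constant steps.** We have $c_0\le2\Omega B$ and $\|w_t-\theta^\star\|\le2\Omega$. Iterating (11) and applying (10) gives
$$a_t\le2\Omega B(1-\gamma)^{t-1}+2\Omega R+4\Gamma\eta/\gamma.$$
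Insert this in (9) and sum the geometric series. Since $\gamma\ge2\eta\tilde\mu$,
$$\sum_{t=1}^T(1-\eta\tilde\mu)^{T-t}(1-\gamma)^{t-1}\le\frac{(1-\eta\tilde\mu)^T}{\gamma-\eta\tilde\mu}\le\frac{(1-\eta\tilde\mu)^T}{\eta\tilde\mu},$$
which yields (4). For smaller $\gamma>0$ the sum still decays geometrically, so the limiting floor is the same.

**Step 4: decaying steps.** Suppose that eventually $x_t\le(1-s_t)x_{t-1}+s_tf_t$, with $s_t\in[0,1]$ and $\sum s_t=\infty$. Then
$$\limsup x_t\le\limsup f_t.\tag{12}$$
Indeed, for any $f>\limsup f_t$, eventually $(x_t-f)_+\le(1-s_t)(x_{t-1}-f)_+$, so $(x_t-f)_+\to0$.

The hypotheses give $\eta_t\to0$ and $\sum\gamma_t=\infty$, so (9) holds eventually. Let $U=\limsup u_t\le4\Omega^2$. Since $\mathbb E\|w_t-\theta^\star\|\le\sqrt{u_{t-1}}+\eta_tG$, applying (12) to (11) gives
$$\limsup a_t\le\limsup c_t\le R\sqrt U.$$
Applying (12) to (9) then gives $U\le2R\sqrt U/\tilde\mu$. Both bounds in (ii) follow. $\square$

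### B.2 Complements

Theorem 2 does not depend on this subsection.

**The tracker itself.** Let $N_0=0$ and $N_t=(1-\gamma_t)N_{t-1}+\gamma_t(\widehat b_t-\mathbb E_t\widehat b_t)$. The remainder $r_t=\xi_t-N_t-b(\theta_t)$ satisfies
$$r_t=(1-\gamma_t)\big(r_{t-1}+b(\theta_{t-1})-b(\theta_t)\big)+\gamma_t\big(\mathbb E_t\widehat b_t-b(\theta_t)\big).$$
Orthogonality of martingale differences and the triangle inequality give, respectively,
$$\begin{aligned}
\mathbb E\|N_t\|^2&\le(1-\gamma_t)\mathbb E\|N_{t-1}\|^2+\gamma_t^2V^b,\\
\|r_t\|_{L^2}&\le(1-\gamma_t)\|r_{t-1}\|_{L^2}+\gamma_tR+2L_bG\eta_t.
\end{aligned}$$
The tracking error $E_t=\|\xi_{t-1}-b(w_t)\|_{L^2}$ is at most $\|r_{t-1}\|_{L^2}+\|N_{t-1}\|_{L^2}+L_bG\eta_t$. If $\gamma_t\to0$ in part (ii), then (12) gives $\limsup E_t\le R$. For constant steps,
$$E_t\le(1-\gamma)^{t-1}B+3L_bG\eta/\gamma+R+\sqrt{\gamma V^b}.$$
Using $a_t\le2\Omega E_t$ in Step 3 proves (4) with the alternative floor
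$$\frac{4\Omega}{\tilde\mu}\Big(3L_bG\frac\eta\gamma+R+\sqrt{\gamma V^b}\Big)+\frac{6\eta(B^2+V)}{\tilde\mu}.$$
This is the explicit floor of HGMR's Appendix I, with coefficients $(3,1,1)$ in place of $(\sqrt{126},\sqrt{12},2)$.

**Mirror descent.** Take $w_t=\theta_{t-1}$. Expanding $\|\theta_{t-1}-\eta_tg_t-\theta^\star\|^2$ gives (9) with $G^2$ in place of $6(B^2+V)$. Steps 2–4 are unchanged, which proves HGMR's Theorem 4.

**No tracker.** If $\xi_t\equiv0$, then $a_t\le2\Omega B$. For constant $\eta$ as in Step 1, iterating (9) gives
$$u_T\le(1-\eta\tilde\mu)^Tu_0+\frac{4\Omega B+6\eta(B^2+V)}{\tilde\mu},$$
the formal version of HGMR's Proposition 1. With an exact oracle this is linear convergence with constant one, for any preconditioner, whenever Euclidean strong monotonicity holds.

## C Offline Sample Complexity

*Proof of Theorem 3.*

**Step 1: stability.** Let $\Delta=\max_{y,y'}|\widehat P_{yy'}-P_{yy'}|$, and let $\widehat Q$ be the operator built from $\widehat P$. Monotonicity and translation invariance of $\mathcal R$ give $\|\widehat Q(\pi)-Q(\pi)\|_\infty\le\Delta$ for every $\pi$. The logits $\widehat\theta$ of an empirical equilibrium satisfy $F(\widehat\theta)=\widehat Q(\widehat\pi)-Q(\widehat\pi)$. By (3) and (5),
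$$\kappa\,S(\widehat\pi,\pi^\star)\le\Delta\|\widehat\pi-\pi^\star\|_1\le\Delta\sqrt{S(\widehat\pi,\pi^\star)}.$$
Hence $\mathrm{KL}(\pi^\star\|\widehat\pi)\le\Delta^2/\kappa^2$.

**Step 2: concentration.** A given pair is observed $N\sim\mathrm{Bin}(n,p)$ times, where $p\ge p_0$. For $0<x\le1$, Hoeffding's inequality conditional on $N$ gives
$$\Pr\big(|\widehat P_{yy'}-P_{yy'}|>x\big)\le2\,\mathbb Ee^{-2Nx^2}=2\big(1-p(1-e^{-2x^2})\big)^n\le2e^{-np_0x^2/2}.$$
For $x>1$ the probability is zero. A union bound over pairs gives $\Delta^2\le2\log(2|\mathcal Y|^2/\delta)/(np_0)$ with probability at least $1-\delta$. $\square$
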